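\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bo}[1]{\boldsymbol{#1}}
\newcommand{\defi}{\coloneqq}
\newcommand{\eqlaw}{\overset{\mathrm{law}}{=}}
\newcommand{\lcw}{\underline{\mathrm{cw}}}
\newcommand{\ucw}{\overline{\mathrm{cw}}}
\newcommand{\mytop}{\mathbf{t}}
\newcommand{\mybot}{\mathbf{b}}
\newcommand{\HNorm}[1]{\|#1\|_{\mathrm{H}}}
\newcommand{\Nvi}{N_{\mathrm{vi}}}
\DeclareMathOperator{\val}{\mathsf{val}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\Bin}{Bin}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
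\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Random games and a nonarchimedean kinematic formula]{Condition numbers of random stochastic mean payoff games and a kinematic formula for nonarchimedean semidefinite programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Stochastic games, semidefinite programming, nonarchimedean fields, condition numbers, integral geometry, phase transitions}

\begin{abstract}
Generic semidefinite feasibility problems over Puiseux series reduce to stochastic mean payoff games. Allamigeon, Gaubert, Katz, and Skomra attached a condition number to these games and asked how it behaves on random instances. We prove a comparison theorem for random Shapley operators with independent coordinates: the laws of the discounted value and of the extreme mean payoffs depend only on the laws of the values of the one-stage games, and they do so monotonically. This gives the exact law of the condition number, in every dimension, when one move of each turn is governed by an independent matrix of Gumbel payments, the rest of the game being arbitrary. We then obtain an exact conic kinematic formula over Puiseux series, for a pointed convex cone, a semialgebraic convex cone, and a matrix with independent uniform signs and Gumbel valuations. In this model, the span of $n$ symmetric matrices of order $m$ starts to contain a positive definite matrix at $n\sim(\frac{2\pi}{9\sqrt3}-\frac16)m^2$, below the Gaussian threshold $m^2/4$. Finally, for Metzler instances with positive diagonal, independent uniform valuations, and $n=\lfloor\gamma m^2\rfloor$, we prove that there is a sharp threshold $\gamma^*$, and that value iteration stops after $O(\log m)$ steps with high probability for every fixed $\gamma\neq\gamma^*$.
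\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
A semidefinite program (SDP) over the field of Puiseux series describes a family of real programs whose entries have different orders of magnitude. Allamigeon, Gaubert, and Skomra~\cite{AGS18} showed that, when these orders of magnitude are generic, feasibility is decided by a stochastic mean payoff game. Their experiments on random instances displayed two phenomena. The instances switch abruptly from infeasible to feasible as the number of variables grows, and value iteration is very fast outside the transition region.

To account for the speed of value iteration, Allamigeon, Gaubert, Katz, and Skomra~\cite{AGKS18} introduced the condition number $1/|\rho|$, where $\rho$ is the mean payoff, and bounded the number of iterations in terms of it. They left open the evaluation of this number on random instances. The difficulty is that an infinite play meets the same random payments again and again, so that independence is lost after the first turn.

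Over the reals, the feasibility of Gaussian conic programs is described exactly by the conic kinematic formula, which underlies the theory of phase transitions in convex optimization~\cite{ALMT14}. That formula comes from rotation invariance, a property which matrices with independent random valuations do not have. We show that an exact theory exists nevertheless in the nonarchimedean case, and that it comes from a general property of random games.

\subsection{Main results}
Our starting point is a comparison theorem (Theorem~\ref{th-comparison}). Consider a random Shapley operator $F$ whose coordinates $F_1,\dots,F_n$ are independent, as happens when the actions, payments, and transitions of the different states are drawn independently. We show that the laws of the discounted value, of the greatest and smallest mean payoffs, and of the condition number are determined by the laws of the real random variables $F_i(x)$, for deterministic $x$. The correlations between $F_i(x)$ and $F_i(x')$ play no role. Hence, every such game can be replaced by a model with a single random number per state, with no approximation. Stochastic inequalities between the $F_i(x)$ also pass to the mean payoffs.

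We give three applications. The first one is an exact law. If $B$ is an $m\times n$ matrix of independent Gumbel variables and $G$ is any Shapley operator independent of $B$, then
\[
\rho(G\circ B)\eqlaw\log\sum_{k}\exp G_k(g)\,,
\]
where $g$ is a vector of $m$ independent Gumbel variables (Theorem~\ref{th-gumbel}). With probability at least $0.99$, value iteration decides such a game in $O(\sqrt m\log 2m)$ steps, whatever $G$ and $n$ are. For an SDP given by $n$ Metzler matrices of order $m$, with positive diagonal and independent Gumbel valuations, we get
\[
\exp\rho\eqlaw\frac{E'_1+\dots+E'_n}{\sum_{1\le i<j\le m}\sqrt{E_iE_j}}\,,
\]
with independent standard exponential variables. The phase transition is at $n\sim\pi m^2/8$, and the condition number is of order $\sqrt m$ at its center (Corollary~\ref{cor-metzler}).

The second application is a kinematic formula (Theorem~\ref{th-kinematic}). We attach to every convex cone $C$ over Puiseux series an explicit random integer $V(C)$, whose law plays the role of the intrinsic volumes. If $C$ is pointed, $D$ is a semialgebraic convex cone with dual $D^*$, and $\bo A$ has independent uniform signs and Gumbel valuations, then
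\[
\Prob\bigl(\exists\,\bo x\in C\setminus\{0\}\colon\bo A\bo x\in D^*\bigr)=2\,\Prob\bigl(V(C)-V(D)\in\{1,3,5,\dots\}\bigr)\,,
\]
where $V(C)$ and $V(D)$ are independent. No genericity or Metzler condition is imposed on the cones. For the semidefinite cone, $V$ is a binomial variable plus the number of edges of a simple random graph. This gives the exact probability that the span of $n$ symmetric matrices of order $m$, drawn from this model, contains a positive definite matrix. The threshold is $n\sim\kappa m^2/2$, where $\kappa=\frac{4\pi}{9\sqrt3}-\frac13\approx0.4728$, whereas Gaussian matrices give the constant $1/2$ (Theorem~\ref{th-sdp}). The same probabilities arise for real matrices with heavy tails, in the limit where the tail index tends to zero (Corollary~\ref{cor-real}).

The third application concerns the Metzler instances with uniform valuations used in the experiments of~\cite{AGS18}. For $n=\lfloor\gamma m^2\rfloor$, we show that $n\rho$ converges in probability to a strictly increasing function of $\gamma$, which changes sign at some $\gamma^*$. For fixed $\gamma\ne\gamma^*$, value iteration stops after $O(\log m)$ steps with high probability (Theorem~\ref{th-uniform}). This proves both experimental observations. The constant $\gamma^*$ is characterized by an integral equation, and we have no closed form for it.

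\subsection{Related works}
The bounds of~\cite{AGKS18} were developed in~\cite{AGKS22}, without a probabilistic analysis. Loff and Skomra~\cite{LS24,LS26} proved smoothed polynomial bounds for deterministic mean payoff games, and they point out in~\cite{LS26} that their method also bounds the condition number of~\cite{AGKS22} for deterministic games on ergodic graphs. An average-case bound for deterministic games under a symmetry assumption is given in~\cite{ABG14}, and Mathieu and Wilson~\cite{MW13} studied the limit law of the value of a random one-player deterministic game. Our results differ in that they allow stochastic transitions and give exact laws. They are independent of the recent worst-case quasipolynomial algorithms~\cite{Ope26,SF26}.

The max-stability of the Gumbel law was used by Brunet and Derrida~\cite{BD04} to solve a max-plus linear recursion in which a \emph{new} matrix is drawn at every step; see~\cite{CMR19} for stable laws. In our setting the matrix is drawn once, and there are two players. Theorem~\ref{th-comparison} has the flavor of Gordon's comparison theorem~\cite{Gor85}, but the proofs are unrelated. One step of our proof, the computation with nested events in Lemma~\ref{lem-grid}, is the idea behind the equivalence of threshold and cascade models for systems with two states per site~\cite{Sel83,KKT03}. Nonexpansiveness is what allows us to apply it to games.

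The real kinematic formula is presented in~\cite{SW08,ALMT14}, and the real intrinsic volumes of the semidefinite cone are computed in~\cite{AB15}. Oymak and Tropp~\cite{OT18} showed that the Gaussian thresholds persist under moment assumptions. For orthants and subspaces, our formula reduces to the distribution-free formulas of Wendel~\cite{Wen62} and of Cover and Efron~\cite{CE67}. The $p$-adic integral geometry of~\cite{KL21} deals with algebraic sets under a compact group, and involves no order or convexity.

\subsection{Organization of the paper}
Section~\ref{sec-prelim} recalls the relation between nonarchimedean SDP and games. The comparison theorem is proved in Section~\ref{sec-comparison}, and applied to Gumbel payments in Section~\ref{sec-gumbel}. Section~\ref{sec-kinematic} contains the kinematic formula. Section~\ref{sec-uniform}, which does not use Sections~\ref{sec-gumbel} and~\ref{sec-kinematic}, deals with uniform valuations.

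\section{Preliminaries on Shapley operators and nonarchimedean semidefinite programs}\label{sec-prelim}

We write $[n]\defi\{1,\dots,n\}$ and $s^+\defi\max(s,0)$. The letters $E$ and $E'$, with or without indices, denote independent exponential variables of mean $1$, or vectors of such variables. A \emph{Gumbel variable} is one distributed as $-\log E$. We denote by $\Gamma_k$ a sum of $k$ independent exponential variables of mean $1$, with $\Gamma_0=0$, and by $\Bin(k)$ a binomial variable with parameters $k$ and $1/2$. ``With high probability'' means with probability tending to $1$ as $m\to\infty$.

\subsection{Shapley operators and condition numbers}
For $x\in\R^n$, let $\mytop(x)\defi\max_ix_i$, $\mybot(x)\defi\min_ix_i$, and $\HNorm{x}\defi\mytop(x)-\mybot(x)$. Scalars are added to vectors entrywise. A \emph{Shapley operator} is a map $F\colon\R^n\to\R^m$ which is order-preserving and satisfies $F(\lambda+x)=\lambda+F(x)$ for $\lambda\in\R$. It is nonexpansive for $\|\cdot\|_\infty$ and $\HNorm{\cdot}$. A real matrix $B$ defines two such operators,
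\[
B(x)_i\defi\max_k\,(B_{ik}+x_k)\,,\qquad B^\sharp(y)_k\defi\min_i\,(y_i-B_{ik})\,,
\]
which represent a move of Player Max and a move of Player Min.

Let now $F\colon\R^n\to\R^n$. Its \emph{Collatz--Wielandt numbers} are
\[
\ucw(F)\defi\inf_{z\in\R^n}\mytop(F(z)-z)\,,\qquad\lcw(F)\defi\sup_{z\in\R^n}\mybot(F(z)-z)\,.
\]
For a finite game with perfect information, $F$ is piecewise affine, and these numbers are the greatest and smallest entries of the mean payoff vector $\chi(F)\defi\lim_\ell F^\ell(0)/\ell$. The \emph{condition number} of~\cite{AGKS18} is $\cond(F)=|\ucw(F)|^{-1}$.

A \emph{bias} is a vector $z$ such that $F(z)=\rho+z$ for some $\rho\in\R$. If it exists, then $\rho=\ucw(F)=\lcw(F)$, and we denote this number by $\rho(F)$. Let $R(F)\in[0,+\infty]$ be the infimum of $\HNorm{z}$ over all biases. If $y$ is a bias of $H\circ G$, then $G(y)$ is a bias of $G\circ H$. Hence these two operators have the same $\rho$ and the same $R$.

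By nonexpansiveness,
\begin{equation}\label{e-iter}
\|F(z)-z-\mu\|_\infty\le\epsilon\quad\implies\quad\|F^\ell(0)-\ell\mu\|_\infty\le2\|z\|_\infty+\ell\epsilon\quad\text{for all }\ell\ge0\,.
\end{equation}
\emph{Value iteration} computes $F^\ell(0)$ until its entries are all positive or all negative. We denote the number of steps by $\Nvi$. When $F$ has a bias, the sign found in this way is that of $\rho(F)$. Applying~\eqref{e-iter} to a bias with $\mytop(z)=-\mybot(z)$, we recover the bound of~\cite{AGKS18} in the form
\begin{equation}\label{e-nvi}
\Nvi\le1+R(F)\cond(F)\qquad\text{if }\rho(F)\ne0\,.
\end{equation}

For $0<\alpha<1$, the \emph{discounted value} $v_\alpha=v_\alpha(F)$ is the unique solution of $v_\alpha=F(\alpha v_\alpha)$. It is nondecreasing in $F$. When $F$ is piecewise affine, $(1-\alpha)v_\alpha\to\chi(F)$ as $\alpha\to1$, see~\cite{Koh80}. The following facts are standard.

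\begin{lemma}\label{lem-discount}
Let $F\colon\R^n\to\R^n$ be a Shapley operator.
\begin{enumerate}[(i)]
\item If $F(z)\le\mu+z$, then $v_\alpha\le\mu/(1-\alpha)+2\|z\|_\infty$. If $F(z)\ge\mu+z$, then $v_\alpha\ge\mu/(1-\alpha)-2\|z\|_\infty$.
\item As $\alpha\to1$, we have $(1-\alpha)\mytop(v_\alpha)\to\ucw(F)$ and $(1-\alpha)\mybot(v_\alpha)\to\lcw(F)$.
\item Along any sequence $\alpha\to1$, we have $R(F)\le\liminf\HNorm{v_\alpha}$. In particular, $F$ has a bias if $\HNorm{\cdot}$ is bounded on its image.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $F(z)\le\mu+z$ and let $s\defi\mytop(v_\alpha-z)$. Then $v_\alpha\le F(\alpha z)+\alpha s\le z+\mu+(1-\alpha)\|z\|_\infty+\alpha s$. Thus $s\le\mu/(1-\alpha)+\|z\|_\infty$, which gives the first half of~(i) and $\limsup(1-\alpha)\mytop(v_\alpha)\le\ucw(F)$. Taking $z=\alpha v_\alpha$ in the definition of $\ucw$ gives $\ucw(F)\le(1-\alpha)\mytop(v_\alpha)$. The other halves of (i) and~(ii) are symmetric. Finally, $w_\alpha\defi v_\alpha-\mybot(v_\alpha)$ satisfies $F(\alpha w_\alpha)=w_\alpha+(1-\alpha)\mybot(v_\alpha)$, so every cluster point of $w_\alpha$ is a bias.
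\end{proof}

\subsection{Nonarchimedean semidefinite programs}\label{subsec-sdp}
As in~\cite{AGS18,AGKS18}, let $\K$ be the field of generalized Puiseux series $\bo x=\sum_ic_it^{\lambda_i}$, with real coefficients and real exponents $\lambda_1>\lambda_2>\cdots$ (finitely many, or tending to $-\infty$), which converge absolutely for large $t$. It is ordered by the sign of $\bo x(t)$ for large $t$, and it is real closed~\cite{DS98}. The \emph{valuation} $\val\bo x$ is the leading exponent. For a series, we always write
\[
|\bo x|\defi\exp(\val\bo x)\in\R_{\ge0}\,,\qquad|\bo 0|\defi0\,,
\]
and we apply this notation entrywise. We have $|\bo x\bo y|=|\bo x||\bo y|$ and $|\bo x+\bo y|\le\max(|\bo x|,|\bo y|)$, with equality if $|\bo x|\ne|\bo y|$ or if $\bo x$ and $\bo y$ have the same sign. Multiplying a vector by a power of $t$ rescales $|\bo x|$ by an arbitrary positive factor.

Given symmetric matrices $\bo Q^{(1)},\dots,\bo Q^{(n)}\in\K^{m\times m}$, with $m\ge2$, we put $\bo Q(\bo x)\defi\sum_k\bo x_k\bo Q^{(k)}$. We speak of a \emph{Metzler instance} when all the diagonal entries of these matrices are positive and all the other entries are negative. With $q^k_{ij}\defi\val\bo Q^{(k)}_{ij}$, the associated game has the Shapley operator $F=F^-\circ F^+$, where
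\begin{equation}\label{e-metzler}
F^+_i(x)\defi\max_{k\in[n]}\,(q^k_{ii}+x_k)\,,\qquad F^-_k(y)\defi\min_{1\le i<j\le m}\Bigl(\frac{y_i+y_j}2-q^k_{ij}\Bigr)\,.
\end{equation}
It has a bias by Lemma~\ref{lem-discount}(iii). It is shown in~\cite{AGS18}, see also~\cite[Section~2.4]{AGKS18}, that $\bo Q(\bo x)$ is positive definite for some $\bo x\in\K^n_{>0}$ if $\rho(F)>0$, and that it is positive semidefinite for no nonzero $\bo x\in\K^n_{\ge0}$ if $\rho(F)<0$. We call the instance \emph{feasible} in the first case and \emph{infeasible} in the second.

\section{A comparison theorem for random Shapley operators}\label{sec-comparison}

A \emph{random Shapley operator} is a Shapley operator $F$, depending on a random parameter, such that $F(x)$ is measurable for every $x$. We say that it has \emph{independent states} if the random functions $F_1,\dots,F_n$ are independent.

\begin{theorem}[Comparison theorem]\label{th-comparison}
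Let $F,F'\colon\R^n\to\R^n$ be random Shapley operators, each with independent states.
\begin{enumerate}[(i)]
\item Suppose that $F_i(x)\eqlaw F'_i(x)$ for all $i\in[n]$ and $x\in\R^n$. Then $v_\alpha(F)\eqlaw v_\alpha(F')$ for each $\alpha\in(0,1)$, and
\[
\bigl(\lcw(F),\ucw(F)\bigr)\eqlaw\bigl(\lcw(F'),\ucw(F')\bigr)\,.
\]
If both operators are piecewise affine, then also $\chi(F)\eqlaw\chi(F')$.
\item Suppose that $\Prob(F_i(x)>s)\le\Prob(F'_i(x)>s)$ for all $i$, $x$, and $s$. Then $v_\alpha(F)$, $\lcw(F)$, and $\ucw(F)$ are stochastically dominated by $v_\alpha(F')$, $\lcw(F')$, and $\ucw(F')$, respectively.
\end{enumerate}
\end{theorem}

We first prove a discrete version. Let $\Lambda\defi\{-p,\dots,p\}^n$. We call a map $T\colon\Lambda\to\Lambda$ \emph{admissible} if
\begin{equation}\label{e-admissible}
w\le v+c\implies T(w)\le T(v)+c\qquad\text{for all }v,w\in\Lambda\text{ and }c\in\Z_{\ge0}\,.
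\end{equation}
Such a map is order-preserving. By Tarski's theorem, it has a greatest fixed point $v^*(T)$, which is also the greatest solution of $v\le T(v)$.

\begin{lemma}\label{lem-grid}
Let $T$ be a random admissible map whose coordinates $T_1,\dots,T_n$ are independent. Then the law of $v^*(T)$ is determined by the laws of the individual variables $T_i(v)$, for $i\in[n]$ and $v\in\Lambda$.
\end{lemma}
\begin{proof}
Fix $v\in\Lambda$ and let $S_0\defi\{i\colon v_i<p\}$. For $S\subset S_0$, with indicator vector $1_S$, put
\[
\Psi(S)\defi\{i\in S\colon T_i(v+1_S)\ge v_i+1\}\,,
\]
and define $S_{r+1}\defi\Psi(S_r)$. The map $\Psi$ is order-preserving and $\Psi(S)\subset S$, so $\Psi(S_n)=S_n$. We claim that
\begin{equation}\label{e-local}
v^*(T)=v\iff v\le T(v)\ \text{ and }\ S_n=\emptyset\,.
\end{equation}
Both sides imply $v\le T(v)$, so assume this inequality. Then $v+1_{S_n}\le T(v+1_{S_n})$, and so $v^*(T)=v$ forces $S_n=\emptyset$. Conversely, suppose that $w\defi v^*(T)\ne v$. Since $w\ge v$, we have $\mytop(w-v)=c+1$ for an integer $c\ge0$. The set $S$ of indices attaining this maximum is nonempty and contained in $S_0$, and $w\le v+1_S+c$. For $i\in S$, property~\eqref{e-admissible} gives
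\[
v_i+c+1=T_i(w)\le T_i(v+1_S)+c\,.
\]
Hence $\Psi(S)=S$, and so $S\subset S_n$. This proves~\eqref{e-local}.

Now fix a deterministic chain $S_0=\Sigma_0\supset\Sigma_1\supset\dots\supset\Sigma_n=\emptyset$, and consider the events
\[
\mathcal B_{i,-1}\defi\{T_i(v)\ge v_i\}\,,\qquad\mathcal B_{i,r}\defi\{T_i(v+1_{\Sigma_r})\ge v_i+1\}\quad(r\ge0)\,.
\]
They are nested: $\mathcal B_{i,-1}\supset\mathcal B_{i,0}\supset\mathcal B_{i,1}\supset\cdots$. Indeed, the first inclusion is~\eqref{e-admissible} with $c=1$, and the others are~\eqref{e-admissible} with $c=0$. Thus the event that $v\le T(v)$ and $S_r=\Sigma_r$ for all $r$ is the intersection of the events $\mathcal B_{i,-1}$ for $i\notin\Sigma_0$, and $\mathcal B_{i,r-1}\setminus\mathcal B_{i,r}$ for $i\in\Sigma_r\setminus\Sigma_{r+1}$. By independence, its probability is
\[
\prod_{i\notin\Sigma_0}\Prob(\mathcal B_{i,-1})\ \prod_{r=0}^{n-1}\ \prod_{i\in\Sigma_r\setminus\Sigma_{r+1}}\bigl(\Prob(\mathcal B_{i,r-1})-\Prob(\mathcal B_{i,r})\bigr)\,.
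\]
Each probability in this product involves one coordinate of $T$ at one point. By~\eqref{e-local}, the sum of these products over all chains is $\Prob(v^*(T)=v)$.
\end{proof}

The second ingredient is a canonical operator with prescribed one-stage laws. Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$. The \emph{quantile operator} of $F$ is
\begin{equation}\label{e-quantile}
\hat F_i(x)\defi\inf\{s\in\R\colon\Prob(F_i(x)\le s)\ge U_i\}\,.
\end{equation}
Quantiles preserve inequalities and commute with the addition of constants. Hence $\hat F$ is a random Shapley operator. It has independent states, and $\hat F_i(x)\eqlaw F_i(x)$.

\begin{proof}[Proof of Theorem~\ref{th-comparison}]
(i) Fix $\alpha$. For an integer $N\ge1$, take $p=N^2$ and let $T^N_i(v)$ be the point of $[-p,p]$ nearest to $\lfloor NF_i(\alpha v/N)\rfloor$. The map $T^N$ is admissible and has independent coordinates. By Lemma~\ref{lem-grid}, the law of $w^N\defi v^*(T^N)/N$ is unchanged when $F$ is replaced by $F'$. If $N\ge\|v_\alpha\|_\infty$, the projection onto $[-N,N]^n$ fixes $v_\alpha$, and so
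\[
\|w^N-v_\alpha\|_\infty\le1/N+\|F(\alpha w^N)-F(\alpha v_\alpha)\|_\infty\le1/N+\alpha\|w^N-v_\alpha\|_\infty\,.
\]
Thus $w^N\to v_\alpha$ for every realization, and $v_\alpha(F)\eqlaw v_\alpha(F')$. The other assertions follow by letting $\alpha\to1$, using Lemma~\ref{lem-discount}(ii) and, in the piecewise affine case, $(1-\alpha)v_\alpha\to\chi$.

(ii) Build $\hat F$ and $\hat F'$ from the same variables $U_i$. Then $\hat F\le\hat F'$ pointwise, so the three quantities are ordered for these two operators. We conclude by~(i).
\end{proof}

Approximate biases can be transferred as well.

\begin{corollary}\label{cor-transfer}
Let $F,F'$ be as in Theorem~\ref{th-comparison}(i), and fix $\mu\in\R$ and $0<\epsilon<r$. Suppose that, with probability at least $p$, there is $z'$ with $\|z'\|_\infty\le r$ and $\|F'(z')-z'-\mu\|_\infty\le\epsilon$. Then, with probability at least $p$, there is $z$ with $\|z\|_\infty\le3r$ and $\|F(z)-z-\mu\|_\infty\le3\epsilon$.
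\end{corollary}
\begin{proof}
Take $\alpha\defi1-\epsilon/r$. If $z'$ exists, Lemma~\ref{lem-discount}(i) gives $\|v_\alpha(F')-\mu/(1-\alpha)\|_\infty\le3r$. Hence $w\defi v_\alpha(F)-\mu/(1-\alpha)$ satisfies $\|w\|_\infty\le3r$ with probability at least $p$. For $z\defi\alpha w$, we have $F(z)-z-\mu=(1-\alpha)w$.
\end{proof}

\section{The exact law of the condition number for Gumbel payments}\label{sec-gumbel}

\subsection{A universal formula}
Let $L(x)\defi\log\sum_ke^{x_k}$. A \emph{Gumbel vector} or \emph{Gumbel matrix} is one with independent Gumbel entries. The minimum of independent exponential variables is exponential, and the rates add up. Therefore, for a Gumbel matrix $B$ and deterministic $x$ and $y$,
\begin{equation}\label{e-stable}
B(x)\eqlaw g+L(x)\,,\qquad B^\sharp(y)\eqlaw-g'-L(-y)\,,
\end{equation}
where $g$ and $g'$ are Gumbel vectors.

\begin{theorem}\label{th-gumbel}
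Let $B$ be an $m\times n$ Gumbel matrix, and let $G\colon\R^m\to\R^n$ be a Shapley operator, either deterministic or random and independent of $B$. Then $F\defi G\circ B$ has a bias, and
\begin{equation}\label{e-law}
\rho(F)\eqlaw L(G(g))\,,
\end{equation}
where $g\in\R^m$ is a Gumbel vector independent of $G$. Moreover, for $0<\delta<1$,
\[
\Prob\bigl(\cond(F)>\sqrt m/\delta\bigr)\le\delta\,,\qquad\Prob\bigl(R(F)>2\log(m/\delta)\bigr)\le2\delta\,.
\]
In particular, $\Nvi\le1+2\delta^{-1}\sqrt m\log(m/\delta)$ with probability at least $1-3\delta$.
\end{theorem}
\begin{proof}
By conditioning, we may assume that $G$ is deterministic. We may also replace $F$ by $B\circ G$, which has a bias by Lemma~\ref{lem-discount}(iii). This operator has independent states, since its $i$th coordinate involves only the $i$th row of $B$. By~\eqref{e-stable}, Theorem~\ref{th-comparison}(i) applies to it and to
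\[
F'(y)\defi g+L(G(y))\,.
\]
The vector $g$ is a bias of $F'$, and $\rho(F')=L(G(g))$. This proves~\eqref{e-law}.

Write $g_i=-\log E_i$. The vector $v_\alpha(F')$ differs from $g$ by a constant, so $\HNorm{v_\alpha(B\circ G)}\eqlaw\HNorm{g}$ for all $\alpha$. By Lemma~\ref{lem-discount}(iii) and Fatou's lemma, $\Prob(R(F)>s)\le\Prob(\HNorm{g}>s)$ for all $s$. With probability at least $1-2\delta$, all the $E_i$ lie in $[\delta/m,m/\delta]$. This gives the bound on $R(F)$.

Finally, the sum $\Gamma_m=\sum_iE_i$ is independent of $E/\Gamma_m$, and
\[
L(G(g))=L\bigl(G(-\log(E/\Gamma_m))\bigr)-\log\Gamma_m\,.
\]
The density of $\log\Gamma_m$ is at most $m^me^{-m}/(m-1)!\le\sqrt{m/(2\pi)}$. The same bound therefore holds for the density of $\rho(F)$, and so $\Prob(|\rho(F)|<\delta/\sqrt m)\le\delta$. The last assertion follows from~\eqref{e-nvi}.
\end{proof}

\begin{example}
Take for $G$ the identity. The maximal mean weight of a circuit in the complete digraph with loops on $n$ nodes, with independent Gumbel weights, is then distributed as $\log(1/E_1+\dots+1/E_n)$.
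\end{example}

When both players have a Gumbel move, their contributions separate.

\begin{corollary}\label{cor-two}
Let $A$ and $B$ be independent Gumbel matrices, and let $G$ and $H$ be deterministic Shapley operators such that $G\circ A^\sharp\circ H\circ B$ is a self-map of $\R^n$. Then, for independent Gumbel vectors $g$ and $g'$,
\[
\rho(G\circ A^\sharp\circ H\circ B)\eqlaw L(G(-g'))-L(-H(g))\,.
\]
\end{corollary}
\begin{proof}
Apply~\eqref{e-law} with $G\circ A^\sharp\circ H$ in place of $G$. Then condition on $g$ and use the second identity in~\eqref{e-stable}.
\end{proof}

\subsection{Application to Metzler instances}
The next result shows in particular that the order $\sqrt m$ of the bound on $\cond(F)$ in Theorem~\ref{th-gumbel} cannot be improved.

\begin{corollary}\label{cor-metzler}
Consider a Metzler instance in which the $q^k_{ij}$, for $i\le j$, are independent Gumbel variables. For all $m\ge2$ and $n\ge1$,
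\[
\rho(F)\eqlaw\log\sum_{k=1}^nE'_k-\log\sum_{1\le i<j\le m}\sqrt{E_iE_j}\,.
\]
If $m\to\infty$ and $n/m\to\infty$, then $\sqrt m\,\bigl(\rho(F)-\log\frac{8n}{\pi m^2}\bigr)$ converges in law to a centered normal variable of variance $16/\pi-4$. If in addition $|\log\frac{8n}{\pi m^2}|\ge\epsilon$ for a fixed $\epsilon>0$, then $\cond(F)\le2/\epsilon$ and $\Nvi\le1+8\epsilon^{-1}\log m$ with high probability.
\end{corollary}
\begin{proof}
Apply Corollary~\ref{cor-two} with $G$ the identity and $H(y)\defi((y_i+y_j)/2)_{i<j}$. Next, we have $2\sum_{i<j}\sqrt{E_iE_j}=(\sum_i\sqrt{E_i})^2-\sum_iE_i$, and $\sqrt{E_i}$ has mean $\sqrt\pi/2$ and variance $1-\pi/4$. By the central limit theorem, $\sqrt m\,\log\bigl(\frac8{\pi m^2}\sum_{i<j}\sqrt{E_iE_j}\bigr)$ is asymptotically centered normal, with variance $4(1-\pi/4)/(\pi/4)$. Moreover, $\sqrt m\log(\Gamma_n/n)\to0$ in probability. For the last assertion, use~\eqref{e-nvi} and the bound on $R(F)$ with $\delta=1/m$.
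\end{proof}

\section{A nonarchimedean kinematic formula}\label{sec-kinematic}

We now allow random signs, and we replace the orthant and the semidefinite cone by general convex cones.

\subsection{Intrinsic volumes and statement of the formula}
A \emph{convex cone} is a nonempty set $C\subset\K^n$ which is stable under addition and under multiplication by $\K_{\ge0}$. It is \emph{pointed} if $C\cap(-C)=\{0\}$. Its \emph{dual} is $C^*\defi\{\bo z\colon\bo x^\top\bo z\ge0\text{ for all }\bo x\in C\}$.

A random family of series is \emph{standard} if their signs are uniform in $\{\pm1\}$, their valuations are Gumbel variables, and all these signs and valuations are independent. No assumption is made on the remaining data of the series. The proofs will show that the properties considered below are almost surely determined by the signs and valuations, in a measurable way.

\begin{definition}\label{def-V}
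Let $C\subset\K^n$ be a convex cone, $u\in\R^n_{>0}$, and $s\in\{\pm1\}^n$. We denote by $J(C)$ the set of indices $k\in[n]$ for which there exists $\bo x\in C$ such that
\begin{equation}\label{e-witness}
s_k\bo x_k>0\qquad\text{and}\qquad|\bo x_l|/u_l<|\bo x_k|/u_k\quad\text{for all }l\ne k\,.
\end{equation}
We denote by $V(C)$ the cardinality of $J(C)$ when $u=(E_1,\dots,E_n)$ and $s$ is uniform and independent of $u$. The numbers $\Prob(V(C)=i)$ are the \emph{intrinsic volumes} of $C$.
\end{definition}

For instance, $V(\K^n)=n$ and $V(\K^n_{\ge0})\eqlaw\Bin(n)$. The variable $V(C\times C')$ is the sum of independent copies of $V(C)$ and $V(C')$.

\begin{theorem}[Kinematic formula]\label{th-kinematic}
Let $C\subset\K^n$ be a pointed convex cone, let $D\subset\K^m$ be a semialgebraic convex cone, and let $\bo A\in\K^{m\times n}$ be standard. Then, with $V(C)$ and $V(D)$ independent,
\begin{equation}\label{e-kinematic}
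\Prob\bigl(\exists\,\bo x\in C\setminus\{0\}\colon\bo A\bo x\in D^*\bigr)=2\,\Prob\bigl(V(C)-V(D)\in\{1,3,5,\dots\}\bigr)\,.
\end{equation}
\end{theorem}

We first treat cones contained in orthants, for which the problem is a game. We then show that both sides of~\eqref{e-kinematic} are additive when a cone is cut by a coordinate hyperplane. In both steps, we use the quantity
\[
r_k(C)\defi\sup\{|\bo x_k|\colon\bo x\in C,\ s_k\bo x_k\ge0,\ |\bo x_l|\le u_l\text{ for all }l\ne k\}\in[0,+\infty]\,.
\]
By rescaling, $k\in J(C)$ if and only if $r_k(C)>u_k$. Since $r_k(C)$ does not depend on $u_k$, we have almost surely
\begin{equation}\label{e-reach}
J(C)=\{k\colon r_k(C)\ge u_k\}\,.
\end{equation}

\subsection{Cones contained in orthants}
Let $C\subset\K^n_{\ge0}$ be a convex cone. For $u\in\R^n_{>0}$, define
\[
\pi_C(u)_k\defi\sup\{|\bo x_k|\colon\bo x\in C,\ |\bo x|\le u\}\,.
\]
This is the tropical projection of~\cite{CGQ04}, in multiplicative notation. The map $\pi_C$ is order-preserving and positively homogeneous, and $\pi_C(u)\le u$. By adding $n$ vectors of $C$ which nearly attain the suprema, we see that
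\begin{equation}\label{e-lift}
\text{for every }\tau<1\text{, there is }\bo x\in C\text{ with }\tau\,\pi_C(u)\le|\bo x|\le\pi_C(u)\,.
\end{equation}
Let $I(u)\defi\{k\colon\pi_C(u)_k=u_k\}$. With $E=(E_1,\dots,E_n)$, we put
\[
d(C)\defi\#I(E)\,,\qquad Z(C)\defi\sum_k\pi_C(E)_k\,.
\]
The second assertion of the next lemma is in the spirit of the gamma-type results for Poisson processes~\cite{MZ96}.

\begin{lemma}\label{lem-gamma}
Let $C\subset\K^n_{\ge0}$ be a convex cone. Conditionally on $d(C)=d$, the variable $V(C)$ has the law of $\Bin(d)$, and $Z(C)$ has the law of $\Gamma_d$.
\end{lemma}
\begin{proof}
If $s_k=-1$, then $k\notin J(C)$. If $s_k=1$, then $\pi_C(u)_k=\min(u_k,r_k(C))$. By~\eqref{e-reach}, we have almost surely $J(C)=\{k\in I(E)\colon s_k=1\}$, which gives the first assertion.

Fix $I\subset[n]$, and let $\phi_k(u_I)\defi\sup\{|\bo x_k|\colon\bo x\in C,\ |\bo x_l|\le u_l\text{ for all }l\in I\}\in[0,+\infty]$. We claim that $I(u)=I$ if and only if
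\begin{equation}\label{e-tight}
\phi_k(u_I)=u_k\quad(k\in I)\,,\qquad\phi_k(u_I)<u_k\quad(k\notin I)\,,
\end{equation}
and that $\pi_C(u)=\phi(u_I)$ in this case. It suffices to check that, under either hypothesis, every $\bo x\in C$ with $|\bo x_I|\le u_I$ satisfies $|\bo x|\le u$. This is clear under~\eqref{e-tight}. Suppose that $I(u)=I$ and that $|\bo x|\not\le u$. The maximum of $|\bo x_k|/u_k$ is then attained at some $k\notin I$. Rescaling $\bo x$ so that this maximum equals $1$ shows that $k\in I(u)$, a contradiction.

Let $\Omega\subset\R^I_{>0}$ be the set of $u_I$ such that $\phi(u_I)$ is finite and $\phi_k(u_I)=u_k$ for $k\in I$, and let $z\defi\sum_{k\in[n]}\phi_k$. Integrating out the variables $u_k>\phi_k(u_I)$, for $k\notin I$, we get for $\lambda\ge0$
\[
\Ex\bigl[e^{-\lambda Z(C)}1_{\{I(E)=I\}}\bigr]=\int_\Omega e^{-(1+\lambda)z(u_I)}\,du_I\,.
\]
The set $\Omega$ is invariant under dilations, and $z$ is positively homogeneous. So the integral equals $(1+\lambda)^{-\#I}\,\Prob(I(E)=I)$, and $(1+\lambda)^{-\#I}$ is the Laplace transform of $\Gamma_{\#I}$. (The case $I(u)=\emptyset$ occurs only for $C=\{0\}$, and then $Z(C)=0$.)
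\end{proof}

\begin{proposition}\label{prop-orthant}
Formula~\eqref{e-kinematic} holds for all convex cones $C\subset\K^n_{\ge0}$ and $D\subset\K^m_{\ge0}$.
\end{proposition}
\begin{proof}
We first show that the left-hand side of~\eqref{e-kinematic} is $\Prob(Z(C)>Z(D))$, with $Z(C)$ and $Z(D)$ independent. This is clear if $C$ or $D$ is $\{0\}$. Otherwise, we discard the coordinates which vanish identically on $C$ or on $D$. Then $\pi_C$ and $\pi_D$ send positive vectors to positive vectors, and
\[
G(x)\defi\log\pi_C(e^x)\,,\qquad H(y)\defi-\log\pi_D(e^{-y})
\]
are Shapley operators.

Multiply $\bo A$ by $t^{\log2}$, so that $1/|\bo A_{jk}|$ is exponential of rate $2$. For two independent exponential variables of mean $1$, the minimum has rate $2$, the index of the minimum is uniform, the gap is exponential of mean $1$, and these three variables are independent. After drawing independent gaps, we can therefore write $\bo A=\bo A^+-\bo A^-$, where $\bo A^\pm$ have positive entries and $\val\bo A^+$, $\val\bo A^-$ are independent Gumbel matrices. (Take a power of $t$ for the smaller of $\bo A^+_{jk}$ and $\bo A^-_{jk}$; this determines the other one.) By Corollary~\ref{cor-two}, the operator $F\defi G\circ(\val\bo A^-)^\sharp\circ H\circ(\val\bo A^+)$ satisfies
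\[
\lambda\defi e^{\rho(F)}\eqlaw Z(C)/Z(D)\,.
\]
In particular, $\lambda\ne1$ almost surely, by Lemma~\ref{lem-gamma}.

For nonnegative real vectors, put $[w,u]_\pm\defi\max_{j,k}w_j|\bo A^\pm_{jk}|u_k$. If $\bo x,\bo y\ge0$, then $|\bo y^\top\bo A^\pm\bo x|=[|\bo y|,|\bo x|]_\pm$. Let $u$ be the exponential of a bias of $F$, and set
\[
\bar w_j\defi\bigl(\max_k|\bo A^+_{jk}|u_k\bigr)^{-1}\,,\qquad w\defi\pi_D(\bar w)\,,\qquad\bar u_k\defi\bigl(\max_jw_j|\bo A^-_{jk}|\bigr)^{-1}\,.
\]
The bias equation reads $\lambda u=\pi_C(\bar u)$. Since $w\le\bar w$ and $\lambda u\le\bar u$, we have $[w,u]_+\le1$ and $[w,u]_-\le1/\lambda$. Moreover, $|\bo y|\le[|\bo y|,u]_+\,\bar w$ and $|\bo x|\le[w,|\bo x|]_-\,\bar u$ for all $\bo x$ and $\bo y$. By the definition and the homogeneity of the projections, it follows that
\[
|\bo y|\le[|\bo y|,u]_+\,w\quad(\bo y\in D)\,,\qquad|\bo x|\le[w,|\bo x|]_-\,\lambda u\quad(\bo x\in C)\,.
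\]

Suppose that $\lambda>1$. By~\eqref{e-lift}, there is $\bo x\in C$ with $\tau u\le|\bo x|\le u$ for some $\tau>1/\lambda$. For every nonzero $\bo y\in D$,
\[
[|\bo y|,|\bo x|]_-\le[|\bo y|,u]_+\,[w,u]_-\le\lambda^{-1}[|\bo y|,u]_+<[|\bo y|,|\bo x|]_+\,.
\]
Hence $\bo y^\top\bo A\bo x>0$, and $\bo A\bo x\in D^*$. Suppose that $\lambda<1$. There is $\bo y\in D$ with $\tau w\le|\bo y|\le w$ for some $\tau>\lambda$. For every nonzero $\bo x\in C$,
\[
[|\bo y|,|\bo x|]_+\le\lambda\,[w,|\bo x|]_-\,[w,u]_+\le\lambda\,[w,|\bo x|]_-<[|\bo y|,|\bo x|]_-\,.
\]
Hence $\bo y^\top\bo A\bo x<0$, and $\bo A\bo x\notin D^*$. So the left-hand side of~\eqref{e-kinematic} is $\Prob(\lambda>1)=\Prob(Z(C)>Z(D))$.

By Lemma~\ref{lem-gamma}, it remains to check that, for independent variables,
\[
\Prob(\Gamma_a>\Gamma_b)=2\,\Prob\bigl(\Bin(a)-\Bin(b)\in\{1,3,5,\dots\}\bigr)\,.
\]
Both sides vanish for $a=0$, and equal $1$ for $a\ge1$, $b=0$. For $a,b\ge1$, both satisfy the recursion $p(a,b)=\frac12p(a-1,b)+\frac12p(a,b-1)$. On the left, this is the memorylessness of the exponential law. On the right, it holds because, for independent fair bits $\xi$ and $\xi'$, the law of $\xi-\xi'$ is the average of the laws of $-\xi'$ and $\xi$.
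\end{proof}

\subsection{Additivity and proof of the formula}
Given a convex cone $C$ and a coordinate $l$, we denote by $C^+$, $C^-$, and $C^0$ the intersections of $C$ with $\{\bo x_l\ge0\}$, $\{\bo x_l\le0\}$, and $\{\bo x_l=0\}$. We call a function $\varphi$ of a cone \emph{additive} if $\varphi(C)+\varphi(C^0)=\varphi(C^+)+\varphi(C^-)$ for all $C$ and $l$.

\begin{lemma}\label{lem-addV}
The intrinsic volumes are additive.
\end{lemma}
\begin{proof}
Use the same $u$ and $s$ for the four cones. Clearly, $J(C)=J(C^+)\cup J(C^-)$ and $J(C^0)\subset J(C^+)\cap J(C^-)$. It suffices to show that $J(C^0)$ is almost surely equal to one of the sets $J(C^\pm)$, since $J(C)$ is then equal to the other one.

Suppose that $k\in J(C^+)\setminus J(C^0)$ and $k'\in J(C^-)\setminus J(C^0)$. Take $\bo x\in C^+$ and $\bo x'\in C^-$ satisfying~\eqref{e-witness} for $k$ and $k'$, rescaled so that $|\bo x_k|=u_k$ and $|\bo x'_{k'}|=u_{k'}$. Neither lies in $C^0$, so $\bo x_l>0>\bo x'_l$. By symmetry, we may assume that $|\bo x_l|\le|\bo x'_l|$. Put $\bo\mu\defi-\bo x_l/\bo x'_l>0$ and $\bo z\defi\bo x+\bo\mu\bo x'$. Then $|\bo\mu|\le1$, $\bo z\in C^0$, and $|\bo z|\le u$. If $k=k'$, the series $\bo x_k$ and $\bo\mu\bo x'_k$ have the same sign. If $k\ne k'$, then $|\bo\mu\bo x'_k|<u_k$. In both cases, $s_k\bo z_k>0$ and $|\bo z_k|=u_k$. Thus $r_k(C^0)\ge u_k$ although $k\notin J(C^0)$. By~\eqref{e-reach}, this has probability zero.
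\end{proof}

\begin{lemma}\label{lem-addf}
Fix $\bo A\in\K^{m\times n}$. For a pointed convex cone $C$ and a semialgebraic convex cone $D$, let $\varphi(C,D)$ be $1$ if $\bo A\bo x\in D^*$ for some nonzero $\bo x\in C$, and $0$ otherwise. Then $\varphi$ is additive in each argument.
\end{lemma}
\begin{proof}
Clearly, $\varphi(C,D)=\max_\pm\varphi(C^\pm,D)$. Given nonzero solutions in $C^+$ and in $C^-$, some convex combination of them lies in $C^0$, and it is nonzero since $C$ is pointed. So $\varphi(C^0,D)=\min_\pm\varphi(C^\pm,D)$, and $\varphi$ is additive in $C$.

We have $D^*=(D^+)^*\cap(D^-)^*$. We also have $(D^0)^*=(D^+)^*\cup(D^-)^*$, because a linear form which is negative at a point of $D^+$ and at a point of $D^-$ is negative at a point of $D^0$ between them. Hence $\varphi(C,D^0)=\max_\pm\varphi(C,D^\pm)$. Suppose that $\bo x^\pm\in C\setminus\{0\}$ satisfy $\bo A\bo x^\pm\in(D^\pm)^*$. The segment joining $\bo x^+$ and $\bo x^-$ lies in $C\setminus\{0\}$, and its image by $\bo A$ lies in the convex set $(D^0)^*$. So this segment is covered by its two nonempty closed semialgebraic subsets $\{\bo x\colon\bo A\bo x\in(D^\pm)^*\}$. These subsets meet, because a segment over a real closed field is semialgebraically connected~\cite[Section~2.4]{BCR98}. Hence $\varphi(C,D)=\min_\pm\varphi(C,D^\pm)$.
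\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-kinematic}]
We argue by induction on the total number of coordinates which take both signs on $C$ or on $D$. If there is none, each cone lies in an orthant. Changing the signs of some coordinates affects neither the intrinsic volumes nor the fact that $\bo A$ is standard, so Proposition~\ref{prop-orthant} applies. Otherwise, we cut $C$ or $D$ along such a coordinate. The induction hypothesis applies to the three resulting pairs of cones, and both sides of~\eqref{e-kinematic} are additive by Lemmas~\ref{lem-addV} and~\ref{lem-addf}.
\end{proof}

\subsection{Application to semidefinite programs with random signs}
Let $E_{ij}$, for $1\le i\le j\le m$, be independent exponential variables of mean $1$, and define, with an independent binomial term,
\[
N_m\defi\Bin(m-1)+\#\{(i,j)\colon i<j,\ E_{ij}^2<E_{ii}E_{jj}\}\,,\qquad\kappa\defi\frac{4\pi}{9\sqrt3}-\frac13\,.
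\]

\begin{theorem}\label{th-sdp}
Let $\bo Q^{(1)},\dots,\bo Q^{(n)}\in\K^{m\times m}$ be symmetric matrices whose entries on and above the diagonal form a standard family. Then
\begin{align*}
\Prob\bigl(\exists\,\bo x\in\K^n\colon\bo Q(\bo x)\succ0\bigr)&=\Prob(N_m<n)\,,\\
\Prob\bigl(\exists\,\bo x\in\K^n_{\ge0}\colon\bo Q(\bo x)\succ0\bigr)&=\Prob(N_m<\Bin(n))\,,
\end{align*}
where $\Bin(n)$ is independent of $N_m$. As $m\to\infty$, the variable $(N_m-\kappa m^2/2)/m^{3/2}$ converges in law to a nondegenerate centered normal variable. Hence the two problems have phase transitions at $n=\kappa m^2/2$ and $n=\kappa m^2$, respectively, with windows of order $m^{3/2}$.
\end{theorem}
\begin{proof}
Let $C$ be the cone of positive semidefinite matrices $\bo X$, in the coordinates $(\bo X_{ij})_{i\le j}$. A diagonal index $(i,i)$ belongs to $J(C)$ if and only if $s_{ii}=1$. An index $(i,j)$ with $i<j$ belongs to $J(C)$ if and only if $u_{ij}^2<u_{ii}u_{jj}$. Indeed, this condition is necessary because $|\bo X_{ij}|^2\le|\bo X_{ii}||\bo X_{jj}|$ on $C$. To see that it is sufficient, take $\bo X=\bo z\bo z^\top$, where $\bo z$ is supported on $\{i,j\}$, has suitable signs, and satisfies $|\bo z_i|^2=u_{ii}$ and $|\bo z_j|^2=u_{jj}$. Thus $V(C)\eqlaw N_m+\xi$, with an independent fair bit $\xi$. For an integer $a$, the number $2\,\Prob(a+\xi\in\{1,3,\dots\})$ is $1$ if $a\ge0$ and $0$ otherwise. So the right-hand side of~\eqref{e-kinematic} equals $\Prob(N_m\ge V(D))$.

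The matrix $\bo A$ of the map $\bo X\mapsto(-\operatorname{tr}(\bo Q^{(k)}\bo X))_{k\in[n]}$ is standard, since a factor $2$ changes neither signs nor valuations. Let $D$ be $\K^n$ or $\K^n_{\ge0}$. By the separation theorem, there is no $\bo x\in D$ with $\bo Q(\bo x)\succ0$ if and only if $\bo A\bo X\in D^*$ for some nonzero $\bo X\in C$. This is a first-order statement, so it holds over $\K$. The two formulas now follow from Theorem~\ref{th-kinematic}.

Conditionally on the $E_{ii}$, the variable $N_m$ has variance $O(m^2)$ and mean $\frac{m-1}2+\sum_{i<j}\psi(E_{ii},E_{jj})$, where $\psi(a,b)\defi1-e^{-\sqrt{ab}}$. By the central limit theorem for U-statistics~\cite{Hoe48}, the variable $(N_m-\binom m2\Ex\psi(E,E'))/m^{3/2}$ is asymptotically centered normal. Its limiting variance is that of $\Ex[\psi(E,E')\mid E]$, which is positive since $\psi$ is strictly increasing.

It remains to compute $\Ex\psi(E,E')$. Writing $(E,E')=\Gamma_2\cdot(U,1-U)$ with $U$ uniform and independent of $\Gamma_2$, we get
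\[
\Ex e^{-\sqrt{EE'}}=\int_0^1\frac{du}{(1+\sqrt{u(1-u)})^2}=\int_0^\pi\frac{2\sin\phi\,d\phi}{(2+\sin\phi)^2}=2j(2)+4j'(2)\,,
\]
where $j(a)\defi\int_0^\pi(a+\sin\phi)^{-1}d\phi=2\arccos(1/a)/\sqrt{a^2-1}$. Since $j(2)=\frac{2\pi}{3\sqrt3}$ and $j'(2)=\frac13-\frac{4\pi}{9\sqrt3}$, this expectation equals $1-\kappa$.
\end{proof}

This result has a consequence for real semidefinite programs.

\begin{corollary}\label{cor-real}
Fix $m$ and $n$. Consider $n$ real symmetric matrices of order $m$ whose entries on and above the diagonal are independent copies of $\pm E^{-1/\beta}$, with a uniform sign independent of $E$. As the tail index $\beta>0$ tends to $0$, the probability that their span contains a positive definite matrix tends to $\Prob(N_m<n)$.
\end{corollary}
\begin{proof}
These matrices are the values at $t=e^{1/\beta}$ of matrices with standard entries $\pm t^{-\log E}$. By quantifier elimination, the property holds over $\K$ if and only if it holds over $\R$ for all large $t$, and likewise for its negation. We conclude by dominated convergence.
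\end{proof}

For the Gaussian orthogonal ensemble, the transition is at $n\sim m^2/4$~\cite{ALMT14}. So if $n\sim am^2$ with $\kappa/2<a<1/4$, and if $\beta$ tends to $0$ fast enough with $m$, then with high probability the heavy-tailed span contains a positive definite matrix and the Gaussian one does not. This cannot happen for diagonal matrices, since Wendel's formula~\cite{Wen62} holds for all symmetric continuous laws.

\begin{example}
Unlike their real counterparts, the intrinsic volumes of Definition~\ref{def-V} need not concentrate. For the Lorentz cone $\{\bo x\colon\bo x_0\ge(\bo x_1^2+\dots+\bo x_n^2)^{1/2}\}$, we have $V=\xi+\#\{k\in[n]\colon E_k<E_0\}$, where $\xi$ is an independent fair bit. The second term is uniform on $\{0,\dots,n\}$. Thus, for $r\le n+1$, a standard system of $r$ homogeneous equations has a nonzero solution in this cone with probability $1-r/(n+1)$, and there is no sharp transition.
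\end{example}

\section{The phase transition for uniform valuations}\label{sec-uniform}

The comparison theorem is also useful for laws which are not max-stable. We apply it to the random model of~\cite{AGS18}.

\begin{theorem}\label{th-uniform}
There is a function $c\colon(0,\infty)\to\R$, satisfying $c(\gamma')\ge c(\gamma)+\frac12\log(\gamma'/\gamma)$ for $\gamma'>\gamma$, with the following property. Fix $\gamma>0$, let $n=\lfloor\gamma m^2\rfloor$, and consider a Metzler instance in which the $q^k_{ij}$, for $i\le j$, are independent and uniform on $[0,1]$. Then $n\rho(F)\to c(\gamma)$ in probability as $m\to\infty$.

Consequently, there is $\gamma^*\in(0,\infty)$ such that the instance is, with high probability, feasible if $\gamma>\gamma^*$ and infeasible if $\gamma<\gamma^*$. For $\gamma\ne\gamma^*$, we have $\cond(F)/n\to1/|c(\gamma)|$ in probability, and $\Nvi\le C_\gamma\log m$ with high probability, where $C_\gamma$ depends only on $\gamma$.
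\end{theorem}

Throughout this section, $\theta\defi1/(2\gamma)$, so that $m^2/(2n)=\theta+O(1/n)$.

\subsection{The limit equation}
Let $f$ be a continuous function such that $e^{-f}$ is the distribution function of an integrable random variable. Let $Y,Y'$ be independent with this law, put $\bar Y\defi(Y+Y')/2$, and define
\begin{equation}\label{e-limit}
h(s)\defi\theta\,\Ex(s-\bar Y)^+\,,\qquad(\mathcal T_\theta f)(s)\defi\int_s^\infty e^{-h(r)}\,dr\,.
\end{equation}
The function $h$ is convex, with derivative $h'(s)=\theta\,\Prob(\bar Y\le s)$. It tends to $0$ at $-\infty$, and $h(s)\ge\theta(s-\Ex Y)$. So $\mathcal T_\theta f$ is a convex, $1$-Lipschitz, decreasing bijection from $\R$ to $(0,\infty)$. It is log-concave, being the tail integral of a log-concave function. The next lemma solves a recursive distributional equation in the sense of~\cite{AB05}.

\begin{lemma}\label{lem-wave}
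For every $\theta>0$, there exist $c\in\R$ and $f$ such that $Y$ has exponentially decaying tails and $\mathcal T_\theta f=f(\cdot-c)$.
\end{lemma}
\begin{proof}
Put $\omega\defi e^{-2}\min(1,\theta)$. Let $\mathcal K$ be the set of convex, nonincreasing, $1$-Lipschitz functions $f$ such that
\[
f(0)=1\,,\qquad f(s)\ge1-\omega s\quad(s\le0)\,,\qquad0\le f(s)\le e^{-\omega s}\quad(s\ge0)\,.
\]
This set is nonempty, convex, and compact for locally uniform convergence. For $f\in\mathcal K$, we have $\Prob(|Y|>r)\le2e^{-\omega r}$. Let $c=c_f$ be the point where $\mathcal T_\theta f$ equals $1$. The uniform tail bound and dominated convergence show that $h$, $\mathcal T_\theta f$, and $c_f$ depend continuously on $f\in\mathcal K$. By the Schauder--Tychonoff theorem, it suffices to show that $(\mathcal T_\theta f)(c+\cdot)\in\mathcal K$. This function is convex and log-concave, and its slope at $0$ is $-p$, where $p\defi e^{-h(c)}$. So it suffices to show that $p\ge\omega$.

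Suppose that $p<\omega$. By convexity of $h$, we have $1=\int_c^\infty e^{-h}\le p\int_0^\infty e^{-h'(c)r}dr$, so that $h'(c)\le p$. Hence
\[
\Prob(\bar Y\le c)<\omega/\theta\le e^{-2}=\Prob(Y\le0)^2\le\Prob(\bar Y\le0)\,,
\]
and $c<0$. By convexity of $f$, we have $\Prob(Y\le s-r)\le e^{-\omega r}\,\Prob(Y\le s)$ for $s\le0\le r$. If $\bar Y\le c-r$ and $Y\le Y'$, then $Y\le\min(c,2c-Y')-r$. By symmetry, and by conditioning on $Y'$, we get
\[
\Prob(\bar Y\le c-r)\le2e^{-\omega r}\,\Prob\bigl(Y\le\min(c,2c-Y')\bigr)\le2e^{-\omega r}\,\Prob(\bar Y\le c)\,.
\]
Integrating over $r\ge0$ gives $h(c)\le2h'(c)/\omega<2$. Thus $p>e^{-2}\ge\omega$, a contradiction.
\end{proof}

\subsection{The quantile operator}
We rescale~\eqref{e-metzler} by setting $G^+(x)\defi n(F^+(x/n)-1)$ and $G^-(y)\defi n(F^-(y/n)+1)$, so that $G^-\circ G^+(x)=nF(x/n)$. The operator $G(x,y)\defi(G^-(y),G^+(x))$ on $\R^n\times\R^m$ has independent states. Let $\psi_n(s)\defi-n\log(1-s^+/n)$ for $s<n$, and $\psi_n(s)\defi+\infty$ for $s\ge n$. Since $n(1-q^k_{ij})$ is uniform on $[0,n]$, we have $\Prob(G^-_k(y)>s)=e^{-h_n(s)}$ and $\Prob(G^+_i(x)\le s)=e^{-f_n(s)}$, where
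\[
h_n(s)\defi\frac1n\sum_{i<j}\psi_n\Bigl(s-\frac{y_i+y_j}2\Bigr)\,,\qquad f_n(s)\defi\frac1n\sum_k\psi_n(x_k-s)\,.
\]
The quantile operator~\eqref{e-quantile} of $G$ is therefore $\hat G(x,y)=(\hat G^-(y),\hat G^+(x))$, where $\hat G^-_k(y)$ is the solution $s$ of $h_n(s)=E_k$, and $\hat G^+_i(x)$ is the solution $s$ of $f_n(s)=E'_i$.

\begin{lemma}\label{lem-lln}
Let $f$ be given by Lemma~\ref{lem-wave} for some value of the parameter, possibly different from $\theta$, and let $\tilde f\defi\mathcal T_\theta f$. Put $y_i\defi f^{-1}(E'_i)$ and $x\defi\hat G^-(y)$. There is a constant $C$ such that, for every fixed $\eta\in(0,1)$, with high probability,
\[
\|x\|_\infty,\|y\|_\infty\le C\log n\qquad\text{and}\qquad\max_{i\in[m]}\bigl|\hat G^+_i(x)-\tilde f^{-1}(E'_i)\bigr|\le2\eta\,.
\]
\end{lemma}
\begin{proof}
The $y_i$ are independent copies of $Y$. Let $h$ be as in~\eqref{e-limit}. Choose $C$ so large that $b\defi C\log n$ satisfies, for large $n$,
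\[
h(b)\ge3\log n\,,\qquad\tilde f(b)\le1/n\,,\qquad\tilde f(2-b)\ge\log n\,,
\]
and so that $\|y\|_\infty\le b$ with high probability. Note that $\psi_n(s)=(1+O(b/n))s^+$ for $s\le2b$.

\emph{Step 1: the move of Player Min.} Let $W$ be the $L^1$ distance between the empirical distribution function of the $y_i$ and $e^{-f}$, which is also the Wasserstein distance between the two laws. Since the tails of $Y$ are exponential,
\[
\Ex W\le m^{-1/2}\int_\R\bigl(e^{-f}(1-e^{-f})\bigr)^{1/2}=O(n^{-1/4})\,.
\]
If $\|y\|_\infty\le b$ and $s\le b$, then $h_n(s)=\theta m^{-2}\sum_{i,j\in[m]}(s-\frac{y_i+y_j}2)^++O(b^2/m)$. The summand is $\frac12$-Lipschitz in each of $y_i$ and $y_j$, so $|h_n(s)-h(s)|\le\theta W+O(b^2/m)$. Hence, with high probability,
\begin{equation}\label{e-hn}
\|y\|_\infty\le b\qquad\text{and}\qquad\sup_{s\le b}|h_n(s)-h(s)|\le n^{-1/5}\,.
\end{equation}
From now on, we condition on a value of $E'$ for which~\eqref{e-hn} holds and all the $E'_i$ lie in $[n^{-2/3},\log n]$. The latter event has high probability too, because $m=O(\sqrt n)$. We have $h_n(-b)=0$ and, with high probability, $\max_kE_k\le2\log n\le h_n(b)$. In that case, $\|x\|_\infty\le b$.

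\emph{Step 2: the move of Player Max.} As $h$ is $\theta$-Lipschitz, we have $\tilde f\ge e^{-h}/\theta$. As $\tilde f$ is log-concave, the ratio $-\tilde f'/\tilde f=e^{-h}/\tilde f$ is nondecreasing. Since $\tilde f(-b)\le\tilde f(0)+b$, there is a constant $a>0$ such that
\begin{equation}\label{e-slope}
a/\log n\le-\tilde f'/\tilde f\le\theta\qquad\text{on }[-b,\infty)\,.
\end{equation}
Let $\mathcal G$ be the set of points of $\eta\Z$ within distance $2\eta$ of $\tilde f^{-1}([n^{-2/3},\log n])$. For $s\in\mathcal G$, we have $s\ge-b$ and $\tilde f(s)\ge e^{-2\theta}n^{-2/3}$. So $\mathcal G\subset[-b,b]$ for large $n$, and $\mathcal G$ has $O(\log n)$ points. By~\eqref{e-hn}, for $s\in\mathcal G$,
\[
\mu_s\defi\int_s^be^{-h_n(r)}\,dr=\bigl(1+O(n^{-1/5})\bigr)\tilde f(s)\,.
\]
Let $S(r)\defi n^{-1}\#\{k\colon x_k>r\}=n^{-1}\#\{k\colon E_k>h_n(r)\}$. This variable has mean $e^{-h_n(r)}$ and variance at most $e^{-h_n(r)}/n$. By the Cauchy--Schwarz inequality,
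\[
\Ex\Bigl|\int_s^bS(r)\,dr-\mu_s\Bigr|\le\Bigl(\frac{2b\mu_s}n\Bigr)^{1/2}=O\bigl(n^{-1/6}\sqrt{\log n}\bigr)\,\mu_s\,.
\]
If $\|x\|_\infty\le b$, then $f_n(s)=(1+O(b/n))\int_s^bS(r)\,dr$. Markov's inequality and a union bound now show that, with high probability,
\begin{equation}\label{e-fn}
f_n(s)=\bigl(1+O(n^{-1/7})\bigr)\tilde f(s)\qquad\text{for all }s\in\mathcal G\,.
\end{equation}
Given $i$, put $\bar s\defi\tilde f^{-1}(E'_i)$ and choose $s_-,s_+\in\mathcal G$ with $\eta\le\pm(s_\pm-\bar s)\le2\eta$. By~\eqref{e-slope}, we have $\tilde f(s_-)\ge e^{a\eta/\log n}E'_i$ and $\tilde f(s_+)\le e^{-a\eta/\log n}E'_i$. By~\eqref{e-fn}, it follows that $f_n(s_+)<E'_i<f_n(s_-)$ for large $n$. Thus $\hat G^+_i(x)\in[s_-,s_+]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-uniform}]
Let $f$ and $c(\gamma)\defi c$ be given by Lemma~\ref{lem-wave} for $\theta=1/(2\gamma)$. Then $\tilde f^{-1}=f^{-1}+c$. Fix $\epsilon\in(0,1)$, and let $r\defi C\log n+|c|/2$. By Lemma~\ref{lem-lln}, the vector $z'\defi(x-c/2,y)$ satisfies, with high probability,
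\begin{equation}\label{e-approx}
\|z'\|_\infty\le r\qquad\text{and}\qquad\|\hat G(z')-z'-c/2\|_\infty\le\epsilon\,.
\end{equation}
We apply Corollary~\ref{cor-transfer} to $G$ and $\hat G$, and then~\eqref{e-iter} to $G$. The first block of $G^{2\ell}(0)$ is $nF^\ell(0)$. Hence, with high probability,
\[
\|nF^\ell(0)-\ell c\|_\infty\le6r+6\ell\epsilon\qquad\text{for all }\ell\ge0\,.
\]
Letting $\ell\to\infty$ gives $|n\rho(F)-c|\le6\epsilon$. This proves the convergence, and shows that $c$ does not depend on the choice made in Lemma~\ref{lem-wave}. If $c\ne0$, we take $\epsilon\le|c|/12$ and obtain $\Nvi\le1+12r/|c|=O(\log m)$.

It remains to compare $c(\gamma)$ with $c(\gamma')$ for $\gamma'>\gamma$. Let $\theta'\defi1/(2\gamma')$ and $d\defi\frac12\log(\gamma'/\gamma)$, so that $\theta=e^{2d}\theta'$. Let now $f$ be given by Lemma~\ref{lem-wave} for $\theta'$. Since $f$ is $1$-Lipschitz, conditioning on $Y'$ gives $\Prob(\bar Y\le s+d)\le e^{2d}\,\Prob(\bar Y\le s)$. By integration, $\theta'\,\Ex(s+d-\bar Y)^+\le\theta\,\Ex(s-\bar Y)^+$, and so
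\[
(\mathcal T_\theta f)(s)\le(\mathcal T_{\theta'}f)(s+d)=f(s+d-c(\gamma'))\,.
\]
Thus $(\mathcal T_\theta f)^{-1}\le f^{-1}+c(\gamma')-d$. By Lemma~\ref{lem-lln}, the quantile operator for $n=\lfloor\gamma m^2\rfloor$ satisfies $\ucw(\hat G^+\circ\hat G^-)\le c(\gamma')-d+\epsilon$ with high probability. On the other hand, \eqref{e-approx} gives $\lcw(\hat G^+\circ\hat G^-)\ge c(\gamma)-\epsilon$. Since $\lcw\le\ucw$ and $\epsilon$ is arbitrary, we get $c(\gamma')\ge c(\gamma)+d$. So $c$ is strictly increasing and takes both signs, and we put $\gamma^*\defi\inf\{\gamma\colon c(\gamma)>0\}$.
\end{proof}

\section{Concluding remarks}
We showed that the law of the mean payoff of a random game with independent states is determined by its one-stage laws. This yields the law of the condition number of~\cite{AGKS18} for Metzler instances with Gumbel valuations, its first-order asymptotics away from the threshold for uniform valuations, and a kinematic formula for convex cones over Puiseux series.

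Two questions remain. First, Corollary~\ref{cor-real} lets the tail index $\beta$ tend to zero before the dimension grows. We do not know where the transition of real semidefinite programs lies for a fixed $\beta\in(0,2)$, nor whether it moves continuously from $\kappa m^2/2$ to $m^2/4$. Second, Theorem~\ref{th-uniform} says nothing about the condition number at $\gamma=\gamma^*$. By analogy with Corollary~\ref{cor-metzler}, one may expect $n\rho(F)$ to have Gaussian fluctuations of order $m^{-1/2}$.

\end{document}
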